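# Collaborate With Dissimilar Strangers: Competing With Every Linear Model of Taste

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are $n$ players and $m$ objects, and each player has an unknown vector of real grades. A player pays for each grade he probes, and all players share a billboard. Earlier algorithms that tolerate arbitrary preferences help a player only when many others have nearly his vector. We remove this requirement. For any $k\le n$ and fixed $\varepsilon>0$, we give an algorithm with $O((m+n)\log n/k)$ probes per player and the following high-probability guarantee. Simultaneously for every subspace $V$, all but $k\cdot\dim V$ honest players have squared error at most $1+\varepsilon$ times their own squared distance from $V$. Nothing is assumed about the grades. The algorithm is synchronous, uses public coins, and tolerates any set of dishonest players that is fixed in advance. For $m\ge n$ and $\ln n\le k\le n/4$, its cost is optimal up to a constant factor.

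We also show that when $m\ge n$ and the objects are independent samples from an arbitrary centered Gaussian distribution, strangers do almost as well as friends. A coalition that knows the distribution and spends $q\ge m/n$ probes per member can improve noticeably on our algorithm, run with $O(q\log n)$ probes, for only a small fraction of its members.

## 1 Introduction

A recommendation system saves its users effort because their opinions are related. The theory of such systems has used two notions of "related." In the spectral approach [4, 13], each user's taste is a mixture of a few factors, plus noise. This is an expressive model, but the guarantees require the population as a whole to fit it, and a few eccentric or dishonest users can void them. In the combinatorial approach of Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle [3], a group of users with the same taste is served well whatever the others do. Later work [2, 5, 16, 21] relaxed "the same" to "close," but the error of a player is still measured by the diameter of a large set that contains him.

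Closeness is a strong requirement. Suppose that the vectors of a community are random unit vectors in a subspace of dimension $\log^2 n$. Then the community is highly structured, and yet any two members are nearly orthogonal, so guarantees in terms of diameter say nothing. If the community is a minority among arbitrary players, the spectral guarantees say nothing either.

This paper obtains the expressiveness of the first approach together with the robustness of the second. The setting, defined in Section 2, is that of [3] with real grades. Player $j$ has an unknown vector $a_j\in\mathbb R^m$. He may probe its coordinates at unit cost and use a shared billboard for free. He outputs a vector $\hat a_j$, and his *error* is $\|\hat a_j-a_j\|^2$.

**Symmetric operation.** As in [3], we bound the number of probes of *each* player. This rules out the usual method of adaptive matrix completion, which reads a few rows in full and expresses the other rows in terms of them.

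### 1.1 Lower bounds

Two obstacles determine the form of the best result one can hope for. Suppose that every player makes at most $q$ probes.

First, a linear model cannot benefit all the players who fit it. Take $r$ groups of $\lfloor m/2q\rfloor$ players, give each group its own independent Gaussian vector, and give all other players the zero vector. Each group sees at most half of its vector, so none of its members is exactly right, although all vectors lie in one subspace of dimension $r$. We must therefore allow a number of exceptions that is proportional to the dimension.

Second, liars can imitate a group on all objects but one. In Section 5 we deduce that allowing only $k$ exceptions per dimension forces $q=\Omega(m\log n/k)$, for $\ln n\le k\le n/4$.

### 1.2 Our results

We present one algorithm, called $\mathcal L$. All the statements below hold with probability $1-n^{-c}$, for any constant $c$. They assume synchronous execution, public coins, and a set of dishonest players that is fixed in advance but may have any size.

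**Competing with every subspace (Theorem 4.8).** Our main result is that for $0<k\le n$ and $0<\varepsilon\le1$,
$$O\left(\Big(\frac m{\varepsilon^2}+\frac n{\varepsilon^3}\Big)\frac{\log n}k\right)$$
probes per player suffice to ensure the following. For every subspace $V\subseteq\mathbb R^m$, all but at most $k\cdot\dim V$ honest players satisfy
$$\|\hat a_j-a_j\|^2\le(1+\varepsilon)\operatorname{dist}(a_j,V)^2 .$$
There is no assumption of incoherence, spectral gap, bounded grades or random noise, and there is no additive error term. The algorithm is not told a rank or a noise level. A single execution serves all communities, each with its own subspace.

For example, let $m=n$ and fix $\varepsilon$. With $O(r\log n/\alpha)$ probes per player, in every honest community of $\alpha n$ players, 99% of the members do almost as well as if they had been handed their projections on the best $r$-dimensional model of that community.

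**Communities without exceptions (Corollary 4.9).** For a type of popularity $\alpha$, *every* member recovers his vector exactly after $O(\frac{\log n}\alpha\lceil\frac mn\rceil)$ probes. This is the probe bound of [3], so the added generality costs only a constant factor. Exceptions also disappear for approximate types, and for noisy low-rank communities that are incoherent on the side of the players.

**Strangers versus friends (Theorem 5.3).** Suppose that $m\ge n$, and that the honest players' grades for each object are drawn independently from a centered Gaussian distribution with an arbitrary covariance. Let a coalition know this covariance, trust its members, and make $q\ge m/n$ adaptive probes per member. Algorithm $\mathcal L$ knows none of this and makes $O(q\log n/(\delta\varepsilon^3))$ probes per player. For all but a $\delta$ fraction of the coalition, its error is at most $1+\varepsilon$ times the expected error under the coalition's strategy. The factor $\log n$ is necessary.

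**The idea.** We keep the halving scheme of [3], but pass subspaces up the recursion instead of lists of popular vectors. The difficulty is noise: losing a constant factor at each level would lose a polynomial factor overall. We attach to each player a number, his *level*, defined by a fixed-point equation. The levels beat every subspace for all but a few players, and they can be split among disjoint sets of objects. Moreover, our subspaces are nested, so the losses at different stages are orthogonal and merely add up.

**Paper organization.** Section 2 defines the model, and Section 3 develops the levels. Section 4 describes and analyzes Algorithm $\mathcal L$. Section 5 compares it with coalitions and proves the lower bound. Earlier work is discussed in Section 6, and open problems in Section 7.

## 2 Model

There are $n\ge2$ *players* and $m$ *objects*. An unknown set $H$ of players is *honest*. Each $j\in H$ has a *preference vector* $a_j\in\mathbb R^m$, and we write $A=(a_j)_{j\in H}$. Both $H$ and $A$ are fixed before the execution. When $j$ *probes* object $i$, he learns the $i$th coordinate of $a_j$.

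The execution is synchronous. Players may post real vectors, under their own names, on a billboard that everyone reads. They have private coins, and also public coins whose outcomes everyone sees when they are tossed. Honest players follow the algorithm. The others are controlled by an adversary who knows $A$ and the whole past of the execution, but cannot predict coin tosses.

The *cost* of an algorithm is the maximum number of probes made by an honest player. As in [3], computation and use of the billboard are free. We fix a *confidence parameter* $c\ge1$, on which the constants in $O(\cdot)$ may depend, and set
$$\lambda=\lceil(c+6)\ln n\rceil .$$

The norm $\|\cdot\|$ is Euclidean, $P_U$ is the orthogonal projection on $U$, and $z_+=\max(z,0)$. Inequalities between vectors, strict or not, hold in every coordinate.

We use two concentration inequalities.

**Fact 2.1 (matrix Chernoff bound [24]).** *Let $X$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. If $\mathbf EX\succeq\mu I$, then $X\succeq\frac\mu2I$ with probability at least $1-De^{-\mu/(8R)}$.*

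**Fact 2.2 (vector Bernstein bound [23]).** *Let $\zeta_l$ be independent mean-zero vectors in a Euclidean space, with $\|\zeta_l\|\le R$ and $\sum_l\mathbf E\|\zeta_l\|^2\le\sigma^2$. Then $\mathbf P[\|\sum_l\zeta_l\|\ge z]\le2\exp\big(-z^2/(2\sigma^2+2Rz/3)\big)$.*

## 3 The Benchmark

In this section we define the error that the algorithm will achieve for each player. No probing is involved yet.

### 3.1 Definition of the levels

Let $B=(b_l)_{l\in J}$ be a finite family of vectors in a Euclidean space. For a vector $g$ and prices $s\in\mathbb R^J_{\ge0}$, let
$$\Phi_B(g;s)=\min_{w\in\mathbb R^J}\Big\{\big\|g-\sum_lw_lb_l\big\|^2+\sum_ls_lw_l^2\Big\},\qquad F_B(s)_j=\Phi_B(b_j;s).$$
Thus $\Phi_B(g;s)$ is the error of the best linear prediction of $g$ from copies of the $b_l$ that carry independent noise of variance $s_l$. For $s>0$, the usual formula for ridge regression gives
$$\Phi_B(g;s)=g^{\mathsf T}G_B(s)^{-1}g,\qquad\text{where } G_B(s)=I+\sum_l b_lb_l^{\mathsf T}/s_l. \tag{1}$$

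We need the following properties.

* **(F1)** $F_B$ is nondecreasing, and $F_B(\gamma s)\le\gamma F_B(s)$ for $\gamma\ge1$. Deleting vectors from $B$ cannot decrease $\Phi_B$.
* **(F2)** $F_B$ is continuous at positive $s$, and along decreasing sequences.
* **(F3)** If the subspaces $U_v$ are mutually orthogonal and $B_v=(P_{U_v}b_l)_{l\in J}$, then $\sum_vF_{B_v}(s_v)\le F_B(\sum_vs_v)$.

Property (F1) is immediate. Property (F2) follows from (1) and from exchanging two infima. For (F3), substitute the minimizer of the right-hand side in each term on the left.

For $K>0$, a *$K$-certificate* for $B$ is a vector $t>0$ with
$$F_B(Kt)<t .$$
In words, each $b_j$ can be predicted with error below $t_j$ even if each $b_l$ is available only with noise $Kt_l$. The *$K$-level* of $j$, written $e_j(B,K)$, is the infimum of $t_j$ over all $K$-certificates $t$.

### 3.2 Analysis of the levels

**Lemma 3.1** *Let $e=e(B,K)$.*

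*(a) Some sequence of $K$-certificates decreases to $e$, and $F_B(Ke)=e$.*

*(b) If $K'\ge K$ and $t$ is a $K'$-certificate for a subfamily $B'=(b_l)_{l\in J'}$, then $e\le t$ on $J'$.*

**Proof:** (a) The vector $t_j=\|b_j\|^2+1$ is a certificate. By (F1), the coordinatewise minimum of two certificates is a certificate, so the sequence exists. For every certificate $t$ we have $F_B(Ke)\le F_B(Kt)<t$, and hence $F_B(Ke)\le e$.

Conversely, let $t$ be a certificate and let $t'=F_B(Kt)+\theta\mathbf 1$, where $\theta>0$ is small enough that $t'\le t$. Then $F_B(Kt')\le F_B(Kt)<t'$, so $t'$ is a certificate. Letting $\theta\to0$ gives $e\le F_B(Kt)$. Now let $t$ decrease to $e$ and use (F2).

(b) Let $e'$ be the restriction of $e$ to $J'$. By (a) and (F1), $e'\le F_{B'}(K'e')$. Suppose that $\gamma=\max_{j\in J'}e_j/t_j$ exceeds 1, and let $j$ attain the maximum. Then
$$\gamma t_j=e_j\le F_{B'}(K'\gamma t)_j\le\gamma F_{B'}(K't)_j<\gamma t_j,$$
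a contradiction. ∎

The next lemma shows that the levels compete with every subspace. It also supplies a subroutine for the algorithm.

**Lemma 3.2** *Let $e=e(B,K)$.*

*(a) For every subspace $V$,*
$$\sum_{j:\,e_j>0}\Big(1-\frac{\operatorname{dist}(b_j,V)^2}{e_j}\Big)_+\le K\dim V .$$

*(b) There is a subspace $W=\mathrm{COMPRESS}(B,K)$ of the span of $B$, of dimension at most $2|J|/K$, such that $\operatorname{dist}(\sum_lw_lb_l,W)^2\le2K\sum_lw_l^2e_l$ for all $w$.*

**Proof:** For a certificate $t$, let $M_t=G_B(Kt)^{-1}$. By (1),
$$\operatorname{tr}(I-M_t)=\sum_l\frac{b_l^{\mathsf T}M_tb_l}{Kt_l}\le\frac{|J|}K .$$
If $f=\sum_lw_lb_l$, then $f^{\mathsf T}M_tf=\Phi_B(f;Kt)\le K\sum_lw_l^2t_l$. As $t$ decreases to $e$, the matrices $M_t$ decrease to a limit $M$ with $0\preceq M\preceq I$. By Lemma 3.1(a), the limit satisfies
$$b_j^{\mathsf T}Mb_j=e_j,\qquad f^{\mathsf T}Mf\le K\sum_lw_l^2e_l,\qquad\operatorname{tr}(I-M)\le|J|/K. \tag{2}$$

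(a) For $e_j>0$, let $z_j=M^{1/2}b_j/\sqrt{e_j}$. By (2), these are unit vectors and $\|\sum_jw_jz_j\|^2\le K\|w\|^2$ for all $w$. Equivalently, $\sum_jz_jz_j^{\mathsf T}\preceq KI$. Let $\Pi$ be the projection on $M^{1/2}V$. Since $M^{1/2}$ is a contraction,
$$1-\|\Pi z_j\|^2=\operatorname{dist}(z_j,M^{1/2}V)^2\le\operatorname{dist}(b_j,V)^2/e_j .$$
So the sum in (a) is at most $\sum_j\|\Pi z_j\|^2\le K\operatorname{tr}\Pi\le K\dim V$.

(b) Let $W$ be spanned by the eigenvectors of $M$ with eigenvalue at most $1/2$. It lies in the span of $B$, because $M$ is the identity on the orthogonal complement of that span. The trace bound in (2) gives $\dim W\le2|J|/K$. Finally, $\operatorname{dist}(f,W)^2\le2f^{\mathsf T}Mf$. ∎

When no member of a community is too influential, its levels can be bounded with no exceptions.

**Lemma 3.3** *Let $e=e(B,K)$ and $S\subseteq J$, and let $B_S$ be the matrix with rows $b_j$, $j\in S$.*

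*(a) If $\Pi$ is an orthogonal projection in $\mathbb R^S$ whose diagonal entries are at most $\beta/K$, where $\beta<1$, then $\sum_{j\in S}e_j\le\|B_S-\Pi B_S\|_F^2/(1-\beta)$.*

*(b) If $|S|\ge2K$, then $e_j\le\frac1{|S|}\sum_{l\in S}\|b_j-b_l\|^2$ for every $j\in S$.*

**Proof:** Use row $j$ of $\Pi$ as $w$ in the equation $e=F_B(Ke)$. This gives
$$e_j\le\|(B_S-\Pi B_S)_j\|^2+K\sum_{l\in S}\Pi_{jl}^2e_l. \tag{3}$$
Summing over $j$ and using $\sum_j\Pi_{jl}^2=\Pi_{ll}$ proves (a).

For (b), let all entries of $\Pi$ be $1/|S|$. Let $\bar b$ be the mean of the vectors in $S$, and $\sigma^2$ their mean squared distance from $\bar b$. By (a), the mean level in $S$ is at most $2\sigma^2$. Then (3) gives $e_j\le\|b_j-\bar b\|^2+\sigma^2$, which equals the claimed bound. ∎

## 4 Parallel Algorithm

We now show that every honest player can attain his level $e_j(A,k)$, up to a factor of $1+\varepsilon$.

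### 4.1 Description of Algorithm $\mathcal L$

The objects are divided among the leaves of a binary tree (see Figure 1). Each node $v$ is served by a random *team*, and each player serves on exactly one team. The team of $v$ produces a subspace $W_v$ of small dimension that describes preferences for the objects below $v$.

At a leaf, the team probes all of these objects. At an internal node, each team member estimates the projection of his own vector on the sum of the children's subspaces, and $W_v$ is the span of the estimates. At the root, the span is compressed further. Finally, every player estimates his projection on the root's subspace. There is no voting and no attempt to identify liars. Below the root, all that a liar can do is add one dimension to a span.

---

**Algorithm $\mathcal L(k,\varepsilon)$:** *($0<k\le n$, $0<\varepsilon\le1$, and $C=3\cdot10^6$)*

1. If $k<3C\lambda/\varepsilon$, every player probes all objects, outputs his vector, and stops.
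2. Let $L$ be the largest integer such that $p=1/(2^{L+1}-1)$ satisfies $kp\ge C\lambda/\varepsilon$. Divide the objects evenly among the leaves of a complete binary tree of height $L$. Let $O_v$ be the set of objects below node $v$.
3. Using public coins, put each player independently in one of the *pools* $h=0,\dots,L$, choosing pool $h$ with probability $2^{L-h}p$.
4. For $h=0,\dots,L$ do *phase $h$*:
   * (a) Using fresh public coins, assign each player of pool $h$ independently to the team of a uniformly random node of height $h$. If some team has more than $2pn$ players, abort.
   * (b) If $v$ is a leaf, let $U_v=\mathbb R^{O_v}$. Each member of its team probes $O_v$ and posts his vector restricted to $O_v$.
   * (c) If $v$ has children $v',v''$, let $U_v=W_{v'}\oplus W_{v''}$. Each member of its team posts the result of $\mathrm{FIT}(U_v,1)$.
   * (d) Let $Y_v$ be the family of posts at $v$, one for each team member. A post that is missing or is not in $U_v$ counts as 0. If $h<L$, let $W_v=\operatorname{span}Y_v$. If $v$ is the root, let $W=W_v=\mathrm{COMPRESS}(Y_v,\lambda)$.
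5. Each player runs $\mathrm{FIT}(W,\varepsilon/108)$ independently $8\lambda+1$ times. He outputs a result whose median distance to the $8\lambda+1$ results is smallest.

Figure 1: *Algorithm $\mathcal L$. Subroutine* FIT *is given in Lemma 4.1, and* COMPRESS *in Lemma 3.2. We regard $\mathbb R^{O_v}$ as a subspace of $\mathbb R^m$.*

---

### 4.2 Analysis of Algorithm $\mathcal L$

We start with FIT. It is essential that its result be unbiased, so that the errors of different team members cancel. Its first stage is the sampling rule of Dolbeault and Chkifa [12], which is based on [7]. We include the short proof.

**Lemma 4.1** *Let $U\subseteq\mathbb R^O$ have dimension $d$, and let $0<\gamma\le1$. There is a procedure $\mathrm{FIT}(U,\gamma)$ that uses private coins, probes at most $14d/\gamma$ coordinates of an unknown $a\in\mathbb R^O$, and returns $y\in U$ with*
$$\mathbf Ey=P_Ua,\qquad\mathbf E\|y-P_Ua\|^2\le\gamma\operatorname{dist}(a,U)^2 .$$

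**Proof:** If $d=0$, return 0. Otherwise let the columns of $Q$ be an orthonormal basis of $U$. Let $u_i^{\mathsf T}$ be the rows of $Q$, so that $\sum_iu_iu_i^{\mathsf T}=I$, and let $r=a-P_Ua$.

The first stage maintains a $d\times d$ matrix $T\succ0$ with $\operatorname{tr}T^{-1}=1$, starting from $T=dI$. In each step let $Z=(T-I/3)^{-1}$. An eigenvalue $g\le1$ of $T^{-1}$ corresponds to the eigenvalue $z=g/(1-g/3)$ of $Z$. Here $g<z\le3g/2$ and $z-g=gz/3\le z^2/3$. Hence $1<\operatorname{tr}Z\le3/2$ and $\operatorname{tr}Z^2\ge3(\operatorname{tr}Z-1)$. It follows that the numbers
$$\rho_i=\frac{u_i^{\mathsf T}Z^2u_i}{\operatorname{tr}Z-1}-u_i^{\mathsf T}Zu_i$$
sum to at least $3/2$. Probe a coordinate $i$ chosen with probability proportional to $(\rho_i)_+$, give it weight $\omega=1/\rho_i$, and replace $T$ by $T-I/3+\omega u_iu_i^{\mathsf T}$. The new matrix is positive definite. By the Sherman–Morrison formula, the trace of its inverse is
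$$\operatorname{tr}Z-\frac{u_i^{\mathsf T}Z^2u_i}{\rho_i+u_i^{\mathsf T}Zu_i}=1 .$$
Also, $\mathbf E[\omega r_i^2]\le\|r\|^2$ in each step.

After $6d$ steps, $T\succ0$ implies $\sum\omega u_iu_i^{\mathsf T}\succeq dI$, where the sum is over the steps. Let $y^0\in U$ be the weighted least-squares fit to the probed values. Then $y^0-P_Ua$ is the weighted least-squares fit to $r$, and so
$$d\,\|y^0-P_Ua\|^2\le\sum\omega\,(y^0-P_Ua)_i^2\le\sum\omega r_i^2 .$$
Therefore $\mathbf E\|y^0-P_Ua\|^2\le6\|r\|^2$ and $\mathbf E\|a-y^0\|^2\le7\|r\|^2$.

The second stage probes $s=\lceil7d/\gamma\rceil$ independent coordinates, choosing $i$ with probability $\pi_i=\|u_i\|^2/d$. It returns $y^0$ plus the average of the vectors $Qu_i(a_i-y_i^0)/\pi_i$. Given $y^0$, the result has mean $y^0+P_U(a-y^0)=P_Ua$ and variance at most $(d/s)\|a-y^0\|^2$. ∎

The next lemma says that a random sample of noisy reports can stand in for the whole family. It gives exponentially small failure probabilities although the noise has only a second moment. This is possible because we only need a good linear combination of the reports to *exist*, so we may choose it after seeing the noise.

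**Lemma 4.2** *Let $t$ be a $K$-certificate for a family $B=(b_l)_{l\in J}$ in a space of dimension at most $n$. Let $\delta_l\in\{0,1\}$ have mean $\pi>0$, and let $\xi_l$ be mean-zero vectors in that space with $\mathbf E\|\xi_l\|^2\le t_l$, all mutually independent. Put*
$$\kappa=K\pi,\qquad y_l=b_l+\xi_l,\qquad\tau_l=t_l+\|\xi_l\|^2,\qquad Y=(y_l)_{l:\,\delta_l=1}.$$
*There is an event $\mathcal E$, of probability at least $1-ne^{-\kappa/32}$, with the following properties.*

*(a) On $\mathcal E$, the vector $9\tau$ is a $(\kappa/9)$-certificate for $Y$.*

*(b) Fix $w\in\mathbb R^J$ and $u>0$, and let $f=\sum_lw_lb_l$ and $\nu=K\sum_lw_l^2t_l$. Outside an event of probability at most $3e^{-u}$, whenever $\mathcal E$ occurs there is a vector $z$, supported on $\{l:\delta_l=1\}$, with*
$$\big\|f-\sum_lz_ly_l\big\|^2\le\frac{256u\nu}\kappa,\qquad\kappa\sum_lz_l^2\tau_l\le\Big(12+\frac{512u}\kappa\Big)\nu .$$

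**Proof:** Let $G=G_B(Kt)$ and $\tilde G=G_Y(\kappa\tau)$, and write $|g|^2=g^{\mathsf T}G^{-1}g$. Then $|g|\le\|g\|$. Since $t$ is a certificate, $|b_l|^2<t_l$, and hence $|y_l|^2\le2\tau_l$.

By the Cauchy–Schwarz inequality, for every $g$,
$$\langle b_l,g\rangle^2=(\mathbf E\langle y_l,g\rangle)^2\le\mathbf E\tau_l\cdot\mathbf E\frac{\langle y_l,g\rangle^2}{\tau_l}\le2t_l\,\mathbf E\frac{\langle y_l,g\rangle^2}{\tau_l}.$$
Thus $\mathbf E[\delta_ly_ly_l^{\mathsf T}/(\kappa\tau_l)]\succeq b_lb_l^{\mathsf T}/(2Kt_l)$, and so $\mathbf E\tilde G\succeq G/2$. The matrix $G^{-1/2}\tilde GG^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $2/\kappa$, once its constant term $G^{-1}$ is cut into sufficiently many equal pieces. Let $\mathcal E$ be the event $\tilde G\succeq G/4$. Fact 2.1 gives the stated probability. On $\mathcal E$, by (1),
$$\Phi_Y(g;\kappa\tau)\le4|g|^2\quad\text{for all }g. \tag{4}$$
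Taking $g=y_l$ gives $F_Y(\kappa\tau)\le8\tau<9\tau$, which is (a).

For (b) we may assume $\nu>0$. Put
$$X_l=\delta_lw_ly_l/\pi,\qquad r_l=\delta_l\sqrt{2w_l^2\tau_l}\,/\pi,\qquad\sigma^2=4\nu/\kappa .$$
Then $\sum_l\mathbf EX_l=f$, $|X_l|\le r_l$ and $\sum_l\mathbf Er_l^2\le\sigma^2$. Let $\theta_l$ be the indicator of $r_l\le\sigma/\sqrt u$. Discarding the large terms creates a bias
$$\Big|f-\sum_l\mathbf E[\theta_lX_l]\Big|\le\sum_l\mathbf E[(1-\theta_l)r_l]\le\frac{\sqrt u}\sigma\sum_l\mathbf Er_l^2\le\sigma\sqrt u .$$
Apply Fact 2.2 to the vectors $\theta_lX_l-\mathbf E[\theta_lX_l]$, in the norm $|\cdot|$, with $R=2\sigma/\sqrt u$ and deviation $3\sigma\sqrt u$. Except with probability $2e^{-3u/2}$, the vector $g=f-\sum_l\theta_lX_l$ satisfies
$$|g|^2\le16\sigma^2u=64u\nu/\kappa .$$
The independent variables $\theta_lr_l^2u/\sigma^2$ lie in $[0,1]$, and their means sum to at most $u$. So their sum exceeds $3u$ with probability at most $e^{(e-1)u-3u}\le e^{-u}$. When it does not, the coefficients $z^0_l=\theta_l\delta_lw_l/\pi$ satisfy
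$$\kappa\sum_l(z_l^0)^2\tau_l=\frac\kappa2\sum_l\theta_lr_l^2\le6\nu .$$
Inequality (4) holds for all vectors at once, so it applies to the random vector $g$. It yields $z^1$ with
$$\big\|g-\sum_lz_l^1y_l\big\|^2+\kappa\sum_l(z_l^1)^2\tau_l\le256u\nu/\kappa .$$
Take $z=z^0+z^1$. ∎

We turn to the algorithm itself. Assume that it does not stop in Step 1, and write $x=kp$. By Step 2,
$$C\lambda/\varepsilon\le x\le3C\lambda/\varepsilon,\qquad1\le L\le\lambda,$$
and the tree has $1/p\le n$ nodes. Until Theorem 4.7 we ignore the abort rule.

Fix a $k$-certificate $t$ for $A$. It is used only in the analysis. For each $j\in H$ choose $w^j$ such that
$$\|a_j-f_j\|^2+\nu_j<t_j,\qquad\text{where }f_j=\sum_lw_l^ja_l\text{ and }\nu_j=k\sum_l(w_l^j)^2t_l .$$
We follow the vector $f_j$ up the tree, rather than $a_j$. This suffices because, by the triangle and Cauchy–Schwarz inequalities, for every subspace $X$ and every $\beta\ge0$,
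$$\operatorname{dist}(f_j,X)^2\le\beta\nu_j\quad\text{implies}\quad\operatorname{dist}(a_j,X)^2\le(1+\beta)t_j. \tag{5}$$

Let $H_h$ be the set of honest players in pool $h$, let $A_h=(a_l)_{l\in H_h}$, and let $\kappa_h=2^{L-h}x$.

**Lemma 4.3** *With probability at least $1-4n^2e^{-\lambda}$, the following holds for every $h$. First, $F_{A_h}(\kappa_ht)<9t$ on $H_h$. Second, for every $j\in H$ there is a vector $f_{j,h}=\sum_{l\in H_h}w_l^{j,h}a_l$ with*
$$\|f_j-f_{j,h}\|^2\le256\lambda\nu_j/\kappa_h,\qquad\kappa_h\sum_l(w_l^{j,h})^2t_l\le13\nu_j .$$

**Proof:** Apply Lemma 4.2 in the span of $A$, with $K=k$, $\pi=2^{L-h}p$, no noise, and $u=\lambda$. Note that $\kappa_h\ge512\lambda$. Take a union bound over at most $n$ pools and $n$ players. ∎

From now on, fix pools that satisfy Lemma 4.3. Let $W^h$ be the direct sum of the spaces $W_v$ of height $h$, and let $W^{-1}=\mathbb R^m$. The spaces $U_v$ of height $h$ are mutually orthogonal and their sum is $W^{h-1}$. Hence
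$$W^{-1}\supseteq W^0\supseteq\dots\supseteq W^L=W .$$
Call phase $h$ *safe* if $\operatorname{dist}(a_l,W^{h-1})^2\le2t_l$ for all $l\in H$. This is determined by the history before the phase.

The following lemma divides the certificate among the nodes of a phase. It is the reason that the loss does not grow with the number of nodes.

**Lemma 4.4** *Suppose that phase $h$ is safe. For each node $v$ of height $h$, let $B_v=(P_{U_v}a_l)_{l\in H_h}$ and $\eta_{v,l}=\operatorname{dist}(a_l|_{O_v},U_v)^2$. Then there are $(\kappa_h/12)$-certificates $s_v$ for the families $B_v$ such that $s_v\ge\eta_v$ and $\sum_vs_v\le12t$ on $H_h$.*

**Proof:** We have $\sum_v\eta_{v,l}=\operatorname{dist}(a_l,W^{h-1})^2\le2t_l$. Define
$$s_v^0=\eta_v+2^{h-L}t,\qquad s_v^{i+1}=s_v^0+F_{B_v}\Big(\frac{\kappa_h}{12}s_v^i\Big).$$
Then $s_v^0>0$ and $\sum_vs_v^0\le3t$, and each sequence is nondecreasing by (F1). If $\sum_vs_v^i\le12t$, then (F3) and Lemma 4.3 give
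$$\sum_vs_v^{i+1}\le3t+F_{A_h}(\kappa_ht)\le12t .$$
So the sequences converge to limits $s_v$ with $\sum_vs_v\le12t$. By (F2), $s_v-F_{B_v}(\frac{\kappa_h}{12}s_v)=s_v^0>0$. ∎

Condition on the history before a safe phase $h$, and consider a node $v$ of height $h$. Each $l\in H_h$ joins its team independently with probability $2^{h-L}$. The vector that $l$ would post there is $P_{U_v}a_l+\xi_l$, where $\xi_l$ depends only on his private coins. By Lemma 4.1, $\xi_l$ has mean zero and $\mathbf E\|\xi_l\|^2\le\eta_{v,l}\le s_{v,l}$. At an internal node $\dim U_v\le n$. At a leaf $\xi_l=0$, and we work in the span of $B_v$.

Hence Lemma 4.2 applies to $B_v$ and $s_v$, with $\kappa=x/12$, and its family $Y$ consists of the honest posts at $v$. Let $\mathcal E_v$ be its event. For player $j$ we use the coefficients $w^{j,h}$, so that the target vector is $P_{U_v}f_{j,h}$. The corresponding values $\nu_{j,v}=\frac{\kappa_h}{12}\sum_l(w_l^{j,h})^2s_{v,l}$ satisfy
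$$\sum_{v\text{ of height }h}\nu_{j,v}\le13\nu_j. \tag{6}$$
Define the *loss* of $j$ in phase $h$ by
$$\Delta_{j,h}=\|(P_{W^{h-1}}-P_{W^h})f_{j,h}\|^2=\sum_{v\text{ of height }h}\operatorname{dist}(P_{U_v}f_{j,h},W_v)^2 .$$

**Lemma 4.5** *With probability at least $1-5n^2e^{-\lambda}$, every $j\in H$ satisfies*
$$\sum_{h\text{ safe}}\Delta_{j,h}\le4\cdot10^5\,\lambda\nu_j/x .$$

**Proof:** The probability that some $\mathcal E_v$ fails in a safe phase is at most $n^2e^{-x/384}\le n^2e^{-\lambda}$. Fix $j$. If $\nu_j=0$, then all the $f_{j,h}$ vanish, so assume $\nu_j>0$.

*Below the root.* Let $h<L$ be safe, and condition on the history before phase $h$. Let $D_v$ equal $\operatorname{dist}(P_{U_v}f_{j,h},W_v)^2$ on $\mathcal E_v$, and 0 otherwise. Whatever the adversary posts, $W_v$ contains the honest posts. So Lemma 4.2(b) gives
$$\mathbf P[D_v>3072\,u\,\nu_{j,v}/x]\le3e^{-u}\quad\text{for all }u>0 .$$
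Integrating, $\mathbf E\exp\big(xD_v/(6144\nu_{j,v})\big)\le4$. (If $\nu_{j,v}=0$, then $D_v=0$ and we omit $v$.) Put $Z_h=\sum_vD_v$ and $\psi=13\cdot6144\,\nu_j/x$. By (6) and the convexity of the exponential,
$$\mathbf E\,e^{Z_h/\psi}\le4 .$$
This step needs no independence between the nodes of a phase.

Set $Z_h=0$ if phase $h$ is not safe. The last bound then holds conditionally on every history, so $\mathbf E\exp(\sum_{h<L}Z_h/\psi)\le4^L$. By Markov's inequality, except with probability $4^Le^{-3\lambda}\le e^{-\lambda}$,
$$\sum_{h<L}Z_h\le3\lambda\psi\le2.4\cdot10^5\,\lambda\nu_j/x .$$
When all the events $\mathcal E_v$ occur, $Z_h=\Delta_{j,h}$ for every safe $h<L$.

*At the root.* Suppose that phase $L$ is safe, and apply Lemma 4.2(b) at the root $v$ with $u=\lambda$. Outside an event of probability $3e^{-\lambda}$, on $\mathcal E_v$ there is a combination $g=\sum_lz_ly_l$ of honest posts with
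$$\|P_{U_v}f_{j,L}-g\|^2\le3072\cdot13\,\lambda\nu_j/x,\qquad\frac x{12}\sum_lz_l^2\tau_l\le13^2\nu_j .$$
By Lemma 4.2(a), $9\tau$ is an $(x/108)$-certificate for the honest posts, and $x/108\ge\lambda$. Lemma 3.1(b) shows that the $\lambda$-levels of the family of *all* posts are at most $9\tau$ on the honest ones, whatever the other posts are. By Lemma 3.2(b),
$$\operatorname{dist}(g,W)^2\le18\lambda\sum_lz_l^2\tau_l\le18\cdot12\cdot13^2\,\lambda\nu_j/x .$$
Each of the two squared distances is at most $4\cdot10^4\lambda\nu_j/x$. Hence $\Delta_{j,L}\le1.6\cdot10^5\lambda\nu_j/x$.

A union bound over $j$ completes the proof. ∎

**Lemma 4.6** *If the conclusions of Lemmas 4.3 and 4.5 hold, then $\operatorname{dist}(a_j,W)^2\le(1+\varepsilon/3)t_j$ for every $j\in H$.*

**Proof:** Phase 0 is safe. Suppose that phases $0,\dots,h$ are safe. Since the spaces $W^i$ are nested,
$$\begin{aligned}\operatorname{dist}(f_j,W^h)^2&=\sum_{i=0}^h\|(P_{W^{i-1}}-P_{W^i})f_j\|^2\le2\sum_{i=0}^h\big(\Delta_{j,i}+\|f_j-f_{j,i}\|^2\big)\\&\le\Big(8\cdot10^5+512\sum_{i=0}^L2^{i-L}\Big)\frac{\lambda\nu_j}x\le\frac{10^6\lambda\nu_j}x\le\frac\varepsilon3\nu_j .\end{aligned}$$
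By (5), $\operatorname{dist}(a_j,W^h)^2\le(1+\varepsilon/3)t_j$ for all $j\in H$. If $h<L$, this makes phase $h+1$ safe. If $h=L$, it is the claim. ∎

We can now state the guarantee for each player.

**Theorem 4.7** *Let $0<k\le n$ and $0<\varepsilon\le1$. Algorithm $\mathcal L(k,\varepsilon)$ has cost $O\big((\frac m\varepsilon+\frac n{\varepsilon^2})\frac{\log n}k\big)$. For every $H$, $A$ and adversary, with probability at least $1-n^{-c}$, every honest player $j$ has error at most $(1+\varepsilon)\,e_j(A,k)$.*

**Proof:** Both claims are clear if the algorithm stops in Step 1. Otherwise, each player serves on one team. At a leaf this takes $\lceil m/2^L\rceil\le2pm+1$ probes. At an internal node it takes $O(pn)$ probes, since $\dim U_v\le4pn$. By Lemma 3.2(b), $\dim W\le4pn/\lambda$, so Step 5 takes $O(pn/\varepsilon)$ probes. As $p=O(\lambda/(\varepsilon k))$, the cost bound follows.

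The size of a team is binomial with mean $pn\ge x$. So the algorithm aborts with probability at most $ne^{-x/3}\le ne^{-\lambda}$.

Consider Step 5 for player $j$, and let $\rho^2=\frac{\varepsilon}{27}\operatorname{dist}(a_j,W)^2$. Call a result *good* if it is within distance $\rho$ of $P_Wa_j$. By Lemma 4.1 and Markov's inequality, each result is good with probability at least $3/4$. By Hoeffding's inequality, a majority are good except with probability $e^{-\lambda}$. In that case each good result has median distance at most $2\rho$. Hence the output is within $2\rho$ of a majority of the results, one of which is good. The error of $j$ is then at most
$$\operatorname{dist}(a_j,W)^2+9\rho^2=(1+\varepsilon/3)\operatorname{dist}(a_j,W)^2 .$$

Together with Lemma 4.6, this shows that all honest errors are at most $(1+\varepsilon/3)^2t_j\le(1+\varepsilon)t_j$, except with probability $11n^2e^{-\lambda}\le n^{-c}$. The execution does not depend on $t$. As $t$ decreases to $e(A,k)$ these events decrease, so their intersection also has probability at least $1-n^{-c}$. ∎

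The main result follows.

**Theorem 4.8** *Let $0<k\le n$ and $0<\varepsilon\le1$. In the model of Section 2, Algorithm $\mathcal L(\varepsilon k/4,\varepsilon/2)$ has cost $O\big((\frac m{\varepsilon^2}+\frac n{\varepsilon^3})\frac{\log n}k\big)$. For every $H$, $A$ and adversary, with probability at least $1-n^{-c}$, all subspaces $V\subseteq\mathbb R^m$ simultaneously satisfy*
$$\big|\{j\in H:\ \|\hat a_j-a_j\|^2>(1+\varepsilon)\operatorname{dist}(a_j,V)^2\}\big|\le k\dim V .$$

**Proof:** Let $e=e(A,\varepsilon k/4)$, and assume the event of Theorem 4.7. A player $j$ in the displayed set has $e_j>0$ and
$$\frac{\operatorname{dist}(a_j,V)^2}{e_j}<\frac{1+\varepsilon/2}{1+\varepsilon}\le1-\frac\varepsilon4 .$$
So he contributes at least $\varepsilon/4$ to the sum in Lemma 3.2(a), which is at most $(\varepsilon k/4)\dim V$. ∎

For $S\subseteq H$, let $A_S$ be the matrix with rows $a_j$, $j\in S$. Say that $S$ is *$(\mu,r)$-incoherent* if the projection on the top $r$ left singular vectors of $A_S$ has diagonal entries at most $\mu r/|S|$, where $\mu,r\ge1$. This places no condition on the side of the objects.

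**Corollary 4.9** *Let $0<\alpha,\varepsilon\le1$. Each of the following can be achieved with probability at least $1-n^{-c}$, simultaneously for all $S\subseteq H$ with $|S|\ge\alpha n$.*

*(a) At cost $O\big(\frac{\log n}{\alpha\varepsilon^2}\lceil\frac mn\rceil\big)$: every $j\in S$ has error at most $\frac{1+\varepsilon}{|S|}\sum_{l\in S}\|a_j-a_l\|^2$.*

*(b) At cost $O\big(\frac{\mu r\log n}{\alpha\varepsilon^3}\lceil\frac mn\rceil\big)$: if $S$ is $(\mu,r)$-incoherent, then the total error of $S$ is at most $(1+\varepsilon)\min_{\operatorname{rank}X\le r}\|A_S-X\|_F^2$.*

**Proof:** For (a), run $\mathcal L(\alpha n/2,\varepsilon)$ and use Lemma 3.3(b). For (b), run $\mathcal L(\varepsilon\alpha n/(4\mu r),\varepsilon/2)$ and use Lemma 3.3(a) with $\beta=\varepsilon/4$, noting that $(1+\varepsilon/2)/(1-\varepsilon/4)\le1+\varepsilon$. ∎

### 4.3 Notes

**Binary grades.** Suppose that the vectors in $S$ are binary and have Hamming diameter $D$. Take $\varepsilon=1$ in Corollary 4.9(a) and round the outputs. Each wrong grade accounts for error at least $1/4$, so every member gets at most $8D$ grades wrong. The case $D=0$ is the problem solved in [3].

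**Computation.** COMPRESS is defined by a limit, and we do not bound the time needed to compute it. All other steps take a polynomial number of operations on real numbers. If the root uses the span of its posts instead, $W$ only grows and the accuracy guarantees still hold. This variant runs in polynomial time, and the term proportional to $n$ in its cost increases by a factor of $O(\log n)$.

**Rounds.** The phases run one after another, so the number of parallel probing rounds is $O(pm+pn\log n+pn/\varepsilon)$. This can exceed the cost by a logarithmic factor. We have not tried to optimize the constants.

## 5 Strangers Versus Friends

Theorem 4.8 compares Algorithm $\mathcal L$ with linear models. In this section we compare it with other algorithms, including ones that have information it lacks.

### 5.1 Description of the comparison

Let $\Gamma$ be any positive semidefinite matrix indexed by $H$. Suppose that for each object, independently, the grades of the honest players are drawn from $N(0,\Gamma)$.

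A *strategy* for a coalition $S\subseteq H$ is any centralized, randomized, adaptive procedure that knows $H$ and $\Gamma$, probes grades of honest players, and outputs a vector for each member of $S$. It need not be symmetric. Let $R_j$ be the expected error of $j\in S$ under the strategy.

Choose vectors $B=(b_j)_{j\in H}$ with $\langle b_j,b_l\rangle=\Gamma_{jl}$, and write $e=e(B,k)$. We show that $me_j$ is essentially an upper bound on the error of $\mathcal L$, and a lower bound on $R_j$ for most $j$.

### 5.2 Analysis

**Lemma 5.1** *If a strategy makes at most $P$ probes in expectation, then*
$$\sum_{j\in S:\,e_j>0}\Big(1-\frac{R_j}{me_j}\Big)_+\le\frac{kP}m .$$

**Proof:** Fix the strategy's coins. The location of each probe, and the decision to stop, are then determined by the earlier results. By induction on the number of probes, given the transcript the objects remain independent, and each has the law $N(0,\Gamma)$ conditioned on its revealed grades.

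Let $S_i$ be the set of players whose grades for object $i$ were probed, and let $V_i=\operatorname{span}\{b_l:l\in S_i\}$. The conditional variance of $j$'s grade for $i$ is $\operatorname{dist}(b_j,V_i)^2$. Hence $R_j\ge\mathbf E\sum_i\operatorname{dist}(b_j,V_i)^2$. By convexity and Lemma 3.2(a), the sum in the statement is at most
$$\frac1m\mathbf E\sum_{i=1}^m\ \sum_{j:\,e_j>0}\Big(1-\frac{\operatorname{dist}(b_j,V_i)^2}{e_j}\Big)_+\le\frac km\,\mathbf E\sum_{i=1}^m|S_i|\le\frac{kP}m .\qquad∎$$

**Lemma 5.2** *If $m\ge288\lambda/\varepsilon^2$, then $e(A,k)\le(1+\varepsilon/6)\,me$ with probability at least $1-n^{-c}$.*

**Proof:** Let $t$ be a $k$-certificate for $B$, and let $w^j$ be the minimizer in $F_B(kt)_j$. The coordinates of $a_j-\sum_lw_l^ja_l$ are independent centered Gaussians with variance $\sigma_j^2=\|b_j-\sum_lw_l^jb_l\|^2$. By the chi-square tail bound, the squared norm of this vector exceeds $(1+\varepsilon/6)m\sigma_j^2$ with probability at most $e^{-m\varepsilon^2/288}\le e^{-\lambda}$. If this happens for no $j$, then $(1+\varepsilon/6)mt$ is a $k$-certificate for $A$.

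Thus $e(A,k)\le(1+\varepsilon/6)mt$ with probability at least $1-n^{-c}$. Let $t$ decrease to $e$. ∎

**Theorem 5.3** *Let $m\ge n$, $q\ge m/n$ and $0<\varepsilon,\delta\le1$. In the model of Section 2, there is an algorithm of cost $O(q\log n/(\delta\varepsilon^3))$, which knows neither $H$ nor $\Gamma$, with the following property. If the objects are drawn independently from $N(0,\Gamma)$, then with probability at least $1-2n^{-c}$, for every coalition $S\subseteq H$ and every strategy that makes at most $q|S|$ probes in expectation,*
$$\big|\{j\in S:\ \|\hat a_j-a_j\|^2>(1+\varepsilon)R_j\}\big|\le\delta|S| .$$

**Proof:** If $m<288\lambda/\varepsilon^2$, every player can afford to probe all objects. Otherwise run $\mathcal L(k,\varepsilon/6)$ with $k=\varepsilon\delta m/(4q)\le n$. Theorem 4.7 gives the cost. Together with Lemma 5.2, it shows that with probability at least $1-2n^{-c}$, each honest $j$ has error at most
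$$(1+\varepsilon/6)^2me_j\le(1+\varepsilon/2)me_j .$$
This event does not depend on the coalition or on its strategy. When it occurs, each player in the displayed set has $e_j>0$ and $R_j/(me_j)\le1-\varepsilon/4$. By Lemma 5.1, there are at most $4kq|S|/(\varepsilon m)=\delta|S|$ such players. ∎

### 5.3 The logarithm is necessary

A simple indistinguishability argument shows that the logarithmic factor is needed already for a single type.

**Theorem 5.4** *Let $n\ge4$ and $1\le s\le n/2$, and consider an algorithm of cost $Q$. Suppose that whenever exactly $s$ players are honest and they share one vector drawn from $N(0,I_m)$, then against every adversary, with probability at least $1-1/n$, one of them outputs it exactly. Then $Q\ge\frac m8\min\{1,\frac{\ln(n/2)}s\}$.*

**Proof:** Assume $Q\le m/8$. Choose $H$ uniformly among the sets of size $s$, and choose an object $i$ uniformly. Let $a$ be the honest vector, and obtain $a'$ from it by redrawing coordinate $i$. The dishonest players follow the algorithm as if their vector were $a'$.

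Compare this with the *reference execution*, which uses the same coins and in which all $n$ players have the vector $a'$. The reference execution is independent of $H$, of $i$, and of the $i$th coordinate of $a$. With probability at least $1/2$, at most $2nQ/m$ players probe $i$ in it. Given this, $H$ contains none of them with probability at least $(1-4Q/m)^s\ge e^{-8Qs/m}$.

In that case the two executions coincide, and almost surely every honest output is wrong in coordinate $i$. Hence $\frac12e^{-8Qs/m}\le1/n$. ∎

In Theorem 4.8, take $V$ to be the line through the common vector and $s=\lfloor k\rfloor+1$. It follows that its cost is optimal up to a constant factor for fixed $\varepsilon$, $m\ge n$ and $\ln n\le k\le n/4$.

In Theorem 5.3, take $\Gamma$ to be the all-ones matrix on $s$ honest players, where $\ln n\le s\le n/2$. These players attain zero error with $q=m/s$ probes per member. So for $\delta<1$ and $c\ge2$, any algorithm with the guarantee of that theorem has cost $\Omega(q\log n)$.

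## 6 Related work

The closest work is that of Awerbuch et al. [3], from which we take the billboard model, the symmetry requirement and the recursive halving of the objects. That paper treats identical preference vectors. It observes that spectral methods handle noise but depend on the rest of the population, and it asks for algorithms that tolerate deviations within a type.

Alon, Awerbuch, Azar and Patt-Shamir [2] answered this for binary grades. For $m=\Theta(n)$, the members of a linear-size set of Hamming diameter $D$ make $O(D)$ mistakes after polylogarithmically many probes. Nisgav and Patt-Shamir [21] improved the probe complexity. Gilbert et al. [16] added tolerance for a limited number of dishonest players, and Azar, Nisgav and Patt-Shamir [5] treated non-binary grades. All of these results rely on many players being close to one another. Christiano [9] tolerates a dishonest majority in online prediction with expert advice, where the guarantee is an additive regret bound.

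The spectral algorithms of Azar et al. [4] and of Drineas, Kerenidis and Raghavan [13] exploit linear structure, but under assumptions on the entire preference matrix.

**Matrix completion.** Kelner et al. [19] complete 99% of the rows and columns of a noisy low-rank matrix from random samples, without incoherence. Their result and ours both replace incoherence by a small exceptional set. Their error is bounded by the total noise of the matrix, and some columns are also lost. Our bound is individual, covers all objects, and is unaffected by rows outside the community. On the other hand, we need adaptive probes, and our outputs need not have rank $\dim V$.

**Techniques.** When the levels are positive, the matrix $M^{-1}$ in Lemma 3.2 is a regularized form [22] of Tyler's scatter estimator [25]. It is closely related to Forster's transform [15], which Hardt and Moitra [17] connected with subspaces that contain many points. Rescaling rows so that uniform sampling succeeds is an idea of Cohen et al. [10]. Without noise, Lemma 4.2(a) is the standard analysis of sampling by ridge leverage scores [1]. Regression with linearly many probes appears in [8, 12], unbiased subsampled regression in [11], and the selection rule of Step 5 in [18]. What is new here, to our knowledge, is the use of the levels as a benchmark for each player, the argument that carries them through a tree of untrusted teams, and the comparison with coalitions.

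### 6.1 Asymmetric algorithms

If a few players may probe all objects, their vectors can serve as a basis for everyone else. This is the principle of CUR decompositions [14], and of the adaptive completion algorithms of Krishnamurthy and Singh [20] and Balcan and Zhang [6]. It is the linear analogue of the committee algorithm discussed in [3], and it has the same drawback. For matrices that are not of low rank, [20] gives a sampling algorithm with additive error $\varepsilon\|A\|_F$, assuming that each vector is spread over its coordinates. Algorithm $\mathcal L$ obtains relative error while keeping the number of probes small for every player.

## 7 Conclusion and Open Problems

Players do not have to resemble one another in order to share the cost of probing. A linear model that fits sufficiently many of them, even approximately, can be exploited by almost all of them. This holds in the presence of any number of liars, and with the same logarithmic overhead that identical tastes require. Several questions remain.

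- Our cost is tight for $m\ge n$ and fixed $\varepsilon$. We do not know the right dependence on $\varepsilon$, or the right cost when $m$ is much smaller than $n$.
- Algorithm $\mathcal L$ is synchronous and needs public coins, and its analysis fails if a team can be corrupted after it is drawn. Which of these restrictions can be lifted?
- The orthogonality of the losses is special to squared error. Is there an analogue of Theorem 4.8 for absolute error?
- Theorem 5.3 uses the fact that the best predictor for Gaussian grades is linear. For which other distributions are strangers within a logarithmic factor of friends?
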